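# Coupling Meets Taylor Expansion: A Short Proof of Global Optimality for Mean-Field Actor-Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actor-critic (AC) methods with a neural critic are hard to analyze because the critic's features and the policy it evaluates move together. Zhang, Chen, Yang, Jordan and Wang (2021) bounded the optimality gap and the number of restarts of a two-timescale AC in the mean-field limit. Their proof represents each action value function exactly by a distribution of parameters, controls that distribution through transport inequalities, and differentiates along Wasserstein geodesics. We give a short proof that needs none of these steps. We compare the critic with a small displacement of its initialization, which represents the action value function only to first order. Taylor's inequality and the completion of a square then bound the evaluation error. The proof covers the same algorithm under fewer assumptions and gives sharper bounds. With network scale $\alpha$ and relative timescale $\alpha^2$, the average gap up to time $T\ge1$ is $O(T^{-1}+\alpha^{-1})$, and there are $O(T)$ restarts uniformly in $\alpha$. We also restore a factor $1-\gamma$ missing from the original statement and show that it is necessary.

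## 1 Introduction

An actor-critic method (Konda and Tsitsiklis, 2000) solves a reinforcement learning problem by running two updates side by side. The critic estimates the value of the current policy, and the actor uses the estimate to improve that policy. A convergence proof must show that the critic keeps up with a moving target. When the critic is a neural network, its features move as well.

Zhang et al. (2021) treat this problem in continuous time and at infinite width. Their critic follows temporal-difference (TD) learning, which becomes a flow of probability measures on the parameter space. Their actor follows proximal policy optimization (PPO), which becomes a replicator equation. The critic is restarted whenever it reaches a fixed Wasserstein distance from its initialization $\rho_0$. Their main result, Theorem 4.6, bounds the average optimality gap and the number of restarts.

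Most of their proof concerns the measure with which the critic is compared. It is a mixture $(1-\alpha^{-1})\rho_0+\alpha^{-1}\bar\rho_\pi$, built with mollifiers so that it represents the action value function $Q^\pi$ exactly. Its distance from $\rho_0$ is bounded by Talagrand's inequality and a calculus of chi-squared divergences. Its dependence on $\pi$ is bounded through weighted negative Sobolev norms, under a separate assumption. The TD field is then differentiated along the geodesic from the critic to this measure. This leads to the following question:

> *Can global optimality be proved without an exact representation of $Q^\pi$ and without the Riemannian geometry of the Wasserstein space?*

We show that it can. The proof has three ingredients.

1. **Displacing the initialization.** We compare the critic with the law of $\theta+\alpha^{-1}u_\pi(\theta)$, where $\theta\sim\rho_0$ and $u_\pi$ is an affine function of the value function $V^\pi$. The Wasserstein estimates for this measure reduce to Minkowski's inequality in $L^2(\rho_0)$.
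2. **Expanding along a coupling.** One Taylor inequality bounds both the representation error of this measure and the nonlinearity of the TD flow. Both errors are $O(\alpha^{-1})$, so giving up exactness does not change the order of the bound.
3. **Completing a square.** The TD update dissipates the squared Bellman residual, which absorbs these errors at a cost of $O(\alpha^{-2})$.

The complete proof is in §A. From optimal transport it uses only the triangle inequality, the existence of optimal couplings and the method of characteristics.

**Related Work.** The only earlier proof of the theorem that we know is that of Zhang et al. (2021). We keep its outer structure, namely a relative entropy estimate for the actor, a squared Wasserstein distance for the critic, and a sum over restarts. The use of the visitation identity (2.1) and the function $h_\pi$ in §A.2 also come from that paper. The latter extends the usual formula for linear Markov decision processes (Jin et al., 2020). The Wasserstein potential for TD learning is due to Zhang et al. (2020), and the actor estimate is the standard mirror descent argument (see Agarwal et al., 2021).

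Our ingredients have precedents in other settings. Ji et al. (2020) represent functions by transporting Gaussian initial weights, and Cayci et al. (2021) use such representations for finite-width TD learning with a fixed policy. Taylor estimates for scaled networks are common in the study of lazy training and neural TD (Chizat et al., 2019; Cai et al., 2019; Tian et al., 2023). Moving a coupling along characteristics goes back to Dobrushin (1979). Our completed square is a variant of the TD monotonicity of Tsitsiklis and Van Roy (1997) and of its refinements by Ollivier (2018) and Liu and Olshevsky (2021). Our contribution is to combine these devices so that they handle a moving policy and the Wasserstein restarting rule.

Later analyses concern different dynamics. Yamamoto et al. (2024) and Settai et al. (2026) add Langevin noise and regularization to the mean-field updates. Zorba et al. (2025) study an entropy-regularized actor with a linear critic.

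**Notation.** We write $\|\cdot\|_{2,\mu}$ for the $L^2(\mu)$ norm, $\|\cdot\|_\infty$ for the supremum norm, and $\|X\|_{L^2}=(\mathbb E|X|^2)^{1/2}$ for a random vector $X$. The relative entropy is $\mathrm{KL}$, and $\chi^2(\nu\,\|\,\mu)=\|\mathrm d\nu/\mathrm d\mu\|_{2,\mu}^2-1$. For a policy $\pi$ and a state distribution $\mathcal D$, we set $\langle f,\pi\rangle(s)=\int f(s,a)\pi(\mathrm da\,|\,s)$ and $\mathcal D\otimes\pi=\mathcal D(\mathrm ds)\pi(\mathrm da\,|\,s)$. The distance between policies is $\|\pi-\pi'\|=\sup_s\|\pi(\cdot\,|\,s)-\pi'(\cdot\,|\,s)\|_1$, where $\|\cdot\|_1$ is the total variation norm. Gradients are taken in the parameter $\theta$.

## 2 Background

This section collects two identities for Markov decision processes and two standard facts about the Wasserstein distance.

### 2.1 Policy Optimization

Let $(\mathcal S,\mathcal A,\gamma,P,r,\mathcal D_0)$ be a Markov decision process (MDP) with discount factor $\gamma\in(0,1)$, bounded reward $r$ and initial distribution $\mathcal D_0$. The pairs $x=(s,a)$ lie in the unit ball of $\mathbb R^d$. A policy $\pi$ induces the kernel $\tilde P^\pi(\mathrm ds',\mathrm da'\,|\,x)=P(\mathrm ds'\,|\,x)\pi(\mathrm da'\,|\,s')$. Its value functions and expected total reward are

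$$
Q^\pi=\sum_{k\ge0}\gamma^k(\tilde P^\pi)^kr,\qquad V^\pi=\langle Q^\pi,\pi\rangle,\qquad J(\pi)=\int V^\pi\,\mathrm d\mathcal D_0 .
$$

In particular, $Q^\pi=r+\gamma\tilde P^\pi Q^\pi$ and $\|Q^\pi\|_\infty\le\|r\|_\infty/(1-\gamma)$.

The visitation measure started from a state-action distribution $\tilde{\mathcal D}$ is $\tilde{\mathcal E}^\pi_{\tilde{\mathcal D}}=(1-\gamma)\sum_{k\ge0}\gamma^k\tilde{\mathcal D}(\tilde P^\pi)^k$. When $\tilde{\mathcal D}=\mathcal D\otimes\pi$, it has the form $\mathcal E^\pi_{\mathcal D}\otimes\pi$. For bounded $f$, telescoping the series gives

$$
\int(f-\gamma\tilde P^\pi f)\,\mathrm d\tilde{\mathcal E}^\pi_{\tilde{\mathcal D}}=(1-\gamma)\int f\,\mathrm d\tilde{\mathcal D}.\tag{2.1}
$$

Take $f=Q^{\pi'}$ and $\tilde{\mathcal D}=\mathcal D\otimes\pi$ in this identity, or simply iterate

$$
V^\pi-V^{\pi'}=\langle Q^{\pi'},\pi-\pi'\rangle+\gamma\langle P(V^\pi-V^{\pi'}),\pi\rangle .
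$$

The result is the performance difference identity of Kakade and Langford (2002),

$$
(1-\gamma)\int(V^\pi-V^{\pi'})\,\mathrm d\mathcal D=\int\langle Q^{\pi'},\pi-\pi'\rangle\,\mathrm d\mathcal E^\pi_{\mathcal D}.\tag{2.2}
$$

Choosing a point mass for $\mathcal D$ yields

$$
\|V^\pi-V^{\pi'}\|_\infty\le(1-\gamma)^{-2}\|r\|_\infty\|\pi-\pi'\|.\tag{2.3}
$$

### 2.2 Wasserstein Distance

For probability measures $\rho,\nu$ on a Euclidean space with finite second moments, $W_2(\rho,\nu)$ is the infimum of $\|X-Y\|_{L^2}$ over all couplings $X\sim\rho$, $Y\sim\nu$. We use the following facts from Ambrosio et al. (2008, §7.1 and Proposition 8.1.8).

**(W1)** $W_2$ is a metric, and the infimum is attained.

**(W2)** Let $v_t(\theta)$ be a Borel vector field that is bounded and Lipschitz in $\theta$, uniformly in $t$. Let $\rho_t$ be a weakly continuous curve of probability measures solving $\partial_t\rho_t=-\operatorname{div}(\rho_tv_t)$ in distributions. If $X_0\sim\rho_t$ and $\frac{\mathrm d}{\mathrm dh}X_h=v_{t+h}(X_h)$, then $X_h\sim\rho_{t+h}$.

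## 3 Algorithm

We recall the dynamics of Zhang et al. (2021), which we leave unchanged.

**Mean-field (MF) actor-critic.** For a neuron $\sigma(x;\theta)$ with parameter $\theta\in\mathbb R^{d+2}$ and a scale $\alpha>0$, let

$$
Q(x;\rho)=\alpha\int\sigma(x;\theta)\,\rho(\mathrm d\theta),\qquad \tilde W_2=\alpha W_2 .
$$

The critic at time $t$ is $Q_t=Q(\cdot;\rho_t)$, with $\rho_0=\mathcal N(0,I_{d+2})$. Fix a base state-action distribution $\tilde\phi_0$ with state marginal $\phi_0$. The evaluation and sampling distributions are

$$
\tilde\phi^\pi=\tfrac12\tilde\phi_0+\tfrac12\phi_0\otimes\pi,\qquad\tilde\Phi^\pi=\tilde{\mathcal E}^\pi_{\tilde\phi^\pi}.
$$

Let $\delta_t=Q_t-r-\gamma\tilde P^{\pi_t}Q_t$ be the Bellman residual, and let $\eta>0$ be the relative timescale. The two updates are

$$
\text{MF-TD:}\quad\partial_t\rho_t=-\eta\operatorname{div}(\rho_tg_t),\qquad g_t(\theta)=-\frac1\alpha\int\delta_t(x)\nabla\sigma(x;\theta)\,\tilde\Phi^{\pi_t}(\mathrm dx),\tag{3.1}
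$$

$$
\text{MF-PPO:}\quad\partial_t\pi_t=A_t\pi_t,\qquad A_t=Q_t-\langle Q_t,\pi_t\rangle.\tag{3.2}
$$

**Restarting mechanism.** When $\tilde W_2(\rho_t,\rho_0)$ reaches a threshold $R>0$, the measure $\rho_t$ is reset to $\rho_0$ and the policy is kept. We write $N$ for the number of restarts in $(0,T]$.

As in the original theorem, we consider a given solution of these dynamics. Between restarts, $\rho_t$ is weakly continuous and solves (3.1) in distributions. Equation (3.2) is understood in integral form.

## 4 Main Result

In §4.1 we bound the optimality gap by the evaluation error of the critic. In §4.2 we bound that error and state the main theorem.

### 4.1 Convergence of the Actor

Let $\pi^*$ be an optimal policy, let $\mathcal E^*=\mathcal E^{\pi^*}_{\mathcal D_0}$, and define

$$
\zeta=\int\mathrm{KL}\bigl(\pi^*(\cdot\,|\,s)\,\|\,\pi_0(\cdot\,|\,s)\bigr)\,\mathcal E^*(\mathrm ds),\qquad\kappa=\Bigl\|\frac{\mathrm d(\mathcal E^*\otimes\pi^*)}{\mathrm d\tilde\phi_0}\Bigr\|_\infty\ge1 .
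$$

The bounds on the gap are vacuous unless both constants are finite. We denote the evaluation error by $e_t=Q_t-Q^{\pi_t}$.

**Theorem 4.1 (Convergence of MF-PPO).** *If $\pi_t$ follows (3.2) with a uniformly bounded critic, then*

$$
(1-\gamma)\int_0^T\bigl(J(\pi^*)-J(\pi_t)\bigr)\,\mathrm dt\le\zeta+2\sqrt\kappa\int_0^T\|e_t\|_{2,\tilde\phi^{\pi_t}}\,\mathrm dt .
$$

The proof is in §A.1.

### 4.2 Global Optimality of Two-timescale AC

Write $\theta=(b,w)\in\mathbb R\times\mathbb R^{d+1}$ and $\bar x=(s,a,1)$. The neuron is

$$
\sigma(x;\theta)=B_\beta\,\beta(b)\,\tilde\sigma(w^\top\bar x),\qquad B_\beta>0.
$$

**Assumption 4.2 (Regularity of the Network).** The functions $\beta$ and $\tilde\sigma$ are bounded and have bounded Lipschitz derivatives. The function $\beta$ is odd and nonconstant.

It follows that $Q(\cdot;\rho_0)=0$ and that $m:=B_\beta\|\beta'\|_{2,\mathcal N(0,1)}>0$. Let $B_1$ bound $|\nabla\sigma|$, and let $B_2$ bound the Lipschitz constant of $\nabla\sigma$ in $\theta$. Consider any coupling $X\sim\rho$, $Y\sim\nu$, and put $z=\alpha\|X-Y\|_{L^2}$. Taking expectations in the mean value and Taylor inequalities gives, for every $x$,

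$$
|Q(x;\rho)-Q(x;\nu)|\le B_1z,\tag{4.1}
$$

$$
\Bigl|Q(x;\rho)-Q(x;\nu)-\alpha\,\mathbb E\bigl[\nabla\sigma(x;X)^\top(X-Y)\bigr]\Bigr|\le\frac{B_2z^2}{2\alpha}.\tag{4.2}
$$

**Assumption 4.3 (Regularity of the MDP).** The reward, and the transition density with respect to a reference measure $\mathrm ds'$, have the form

$$
r(x)=B_r\int\tilde\sigma(w^\top\bar x)\,\mu(\mathrm dw),\qquad P(s'\,|\,x)=\varphi(s')\int\tilde\sigma(w^\top\bar x)\,\psi(s';\mathrm dw).
$$

Here $B_r>0$, $\varphi\ge0$, and $\mu$ and $\psi(s';\cdot)$ are probability measures. With $\rho_{w,0}=\mathcal N(0,I_{d+1})$, they satisfy

$$
\chi^2(\mu\,\|\,\rho_{w,0})\le M_\mu,\qquad\sup_{s'}\chi^2\bigl(\psi(s';\cdot)\,\|\,\rho_{w,0}\bigr)\le M_\psi,\qquad\int\varphi(s')\,\mathrm ds'\le M_{1,\varphi}.
$$

Both assumptions are implied by those of Zhang et al. (2021). We do not need their four Sobolev norm conditions, their bound on $\int\varphi^2$, the invertibility of $\beta$, or their lower bound on $B_\beta$.

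We now define the comparison measure. Let $u_\pi\in L^2(\rho_0;\mathbb R^{d+2})$ be the solution of least norm of the linear equations

$$
\int\nabla\sigma(x;\theta)^\top u(\theta)\,\rho_0(\mathrm d\theta)=Q^\pi(x)\qquad\text{for all }x.\tag{4.3}
$$

This field does not depend on $\alpha$. Let $\nu_\pi$ be the law of $\theta+\alpha^{-1}u_\pi(\theta)$ for $\theta\sim\rho_0$, and set

$$
D_*=\sup_\pi\|u_\pi\|_{2,\rho_0},\qquad\mathcal B=\frac{\gamma M_{1,\varphi}\sqrt{1+M_\psi}\,\|r\|_\infty}{m(1-\gamma)^2}.
$$

**Lemma 4.4 (First-Order Representation of $Q^\pi$).** *Under Assumptions 4.2 and 4.3, the field $u_\pi$ exists and $D_*\le m^{-1}B_r\sqrt{1+M_\mu}+(1-\gamma)\mathcal B$. For all policies $\pi$ and $\pi'$,*

- *(i) $\tilde W_2(\nu_\pi,\rho_0)\le D_*$;*
- *(ii) $\tilde W_2(\nu_\pi,\nu_{\pi'})\le\mathcal B\|\pi-\pi'\|$;*
- *(iii) $\|Q(\cdot;\nu_\pi)-Q^\pi\|_\infty\le B_2D_*^2/(2\alpha)$.*

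The proof is in §A.2.

From now on, fix any positive $\bar D\ge D_*$ and any $\lambda\ge3$. We run the algorithm with threshold $R=\lambda\bar D$ and write $H=(1+\lambda)\bar D$.

**Theorem 4.5 (Policy Evaluation Error).** *Under Assumptions 4.2 and 4.3, $N$ is finite and $W(t)=\tilde W_2(\rho_t,\nu_{\pi_t})$ is Lipschitz between restarts. For almost every $t$,*

$$
(1-\gamma)\|e_t\|_{2,\tilde\phi^{\pi_t}}^2\le-\frac1\eta\frac{\mathrm d}{\mathrm dt}W(t)^2+\Delta,\tag{4.4}
$$

*where*

$$
\Delta=\min\Bigl\{\frac{B_2^2H^4}{\alpha^2},\frac{4B_1B_2H^3}{\alpha}\Bigr\}+\frac{2\mathcal BB_1RH}{\eta}.
$$

The proof is in §A.3. The first term of $\Delta$ comes from the Taylor remainders, and the second from the motion of the policy. Every restart decreases $W$, so integrating (4.4) leads to the main theorem.

**Theorem 4.6 (Global Optimality of Two-timescale AC with Restarts).** *Under Assumptions 4.2 and 4.3, for all $\alpha,\eta,T>0$,*

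$$
\frac{1-\gamma}T\int_0^T\bigl(J(\pi^*)-J(\pi_t)\bigr)\,\mathrm dt\le\frac\zeta T+2\sqrt{\frac{\kappa}{1-\gamma}\Bigl(\Delta+\frac{\bar D^2}{\eta T}\Bigr)},\qquad N\le\frac{\eta T\Delta\bar D^{-2}+1}{\lambda(\lambda-2)}.\tag{4.5}
$$

*In particular, for $\alpha\ge1$,*

$$
\frac{1-\gamma}T\int_0^T\bigl(J(\pi^*)-J(\pi_t)\bigr)\,\mathrm dt\le\frac\zeta T+4\kappa\sqrt{\alpha^{-1}S_1+\alpha^{1/2}\eta^{-1}S_2+\frac{\eta^{-1}\bar D^2}{2T(1-\sqrt\gamma)}},\tag{4.6}
$$

$$
N\le(\lambda-2)^{-1}\Bigl(\bigl(\alpha^{-1}\eta S_1+\alpha^{1/2}S_2\bigr)\,2T\bar D^{-2}(1-\sqrt\gamma)+1\Bigr),\tag{4.7}
$$

*where*

$$
S_1=\frac{(1+\lambda)^2\bar D^2B_2(4B_1\lambda\bar D+B_r)}{1-\sqrt\gamma},\qquad S_2=\frac{2\mathcal BB_1\lambda(1+\lambda)\bar D^2}{1-\sqrt\gamma}.
$$

The proof is in §A.4.

Inequalities (4.6) and (4.7) are the conclusions of Theorem 4.6 of Zhang et al. (2021), with one correction. The factor $1-\gamma$ on the left of (4.6) appears at the start of their §B.1 but is dropped later in that proof and in the statement. The inequality is false without it, as §B.2 shows. In §B.1 we check that every $\bar D$ allowed in their theorem is allowed here, so their restarting threshold is covered. We also check there that $\mathcal B$ has the dependence their theorem requires.

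The bounds (4.5) are sharper than (4.6) and (4.7). Let $T\ge1$ and $\alpha\ge1$. For $\eta=\alpha^{3/2}$, the original theorem gives a gap of $O(T^{-1}+\alpha^{-1/2})$ with $O(\alpha^{1/2}T)$ restarts, while (4.5) gives $O(T^{-1}+\alpha^{-3/4})$ with $O(T)$ restarts. For $\eta=\alpha^2$, it gives $O(T^{-1}+\alpha^{-1})$, again with $O(T)$ restarts.

## A Proofs of Main Results

We prove the four statements of §4 in order.

### A.1 Proof of Theorem 4.1

Since $Q^{\pi_t}=Q_t-e_t$ and $\langle Q_t,\pi^*-\pi_t\rangle=\langle A_t,\pi^*\rangle$, identity (2.2) gives

$$
(1-\gamma)\bigl(J(\pi^*)-J(\pi_t)\bigr)=\int\langle A_t,\pi^*\rangle\,\mathrm d\mathcal E^*-\int\langle e_t,\pi^*-\pi_t\rangle\,\mathrm d\mathcal E^*.\tag{A.1}
$$

By (3.2), $\int_0^TA_t\,\mathrm dt=\log(\mathrm d\pi_T/\mathrm d\pi_0)$, and this function is bounded. At each state where $\mathrm{KL}(\pi^*\,\|\,\pi_0)$ is finite, we therefore have

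$$
\int_0^T\langle A_t,\pi^*\rangle\,\mathrm dt=\mathrm{KL}(\pi^*\,\|\,\pi_0)-\mathrm{KL}(\pi^*\,\|\,\pi_T)\le\mathrm{KL}(\pi^*\,\|\,\pi_0).
$$

So the first term on the right of (A.1) has time integral at most $\zeta$.

For the second term, taking marginals in $\mathcal E^*\otimes\pi^*\le\kappa\tilde\phi_0$ gives $\mathcal E^*\le\kappa\phi_0$. Hence the probability measure $\omega_t=\frac12\mathcal E^*\otimes(\pi^*+\pi_t)$ satisfies $\omega_t\le\kappa\tilde\phi^{\pi_t}$. The second term is bounded in absolute value by

$$
2\int|e_t|\,\mathrm d\omega_t\le2\|e_t\|_{2,\omega_t}\le2\sqrt\kappa\,\|e_t\|_{2,\tilde\phi^{\pi_t}}.
$$

Integrating (A.1) over $[0,T]$ proves the theorem. ∎

### A.2 Proof of Lemma 4.4

The Bellman equation and Assumption 4.3 give $Q^\pi(x)=\int\tilde\sigma(w^\top\bar x)h_\pi(w)\,\rho_{w,0}(\mathrm dw)$, where

$$
h_\pi=B_r\frac{\mathrm d\mu}{\mathrm d\rho_{w,0}}+\gamma\int V^\pi(s')\varphi(s')\frac{\mathrm d\psi(s';\cdot)}{\mathrm d\rho_{w,0}}\,\mathrm ds'.
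$$

The two densities have $L^2(\rho_{w,0})$ norms at most $\sqrt{1+M_\mu}$ and $\sqrt{1+M_\psi}$. Minkowski's inequality, the bound $\|V^\pi\|_\infty\le\|r\|_\infty/(1-\gamma)$, and (2.3) yield

$$
\|h_\pi\|_{2,\rho_{w,0}}\le B_r\sqrt{1+M_\mu}+m(1-\gamma)\mathcal B,\qquad\|h_\pi-h_{\pi'}\|_{2,\rho_{w,0}}\le m\mathcal B\|\pi-\pi'\|.\tag{A.2}
$$

Now $\partial_b\sigma=B_\beta\beta'(b)\tilde\sigma(w^\top\bar x)$, and $b$ and $w$ are independent under $\rho_0$. Therefore the field

$$
v_\pi(b,w)=\bigl(m^{-2}B_\beta\,\beta'(b)\,h_\pi(w),\ 0\bigr)
$$

solves (4.3). The solution of least norm is $u_\pi=\Pi v_\pi$, where $\Pi$ is the orthogonal projection onto the closed span of the fields $\nabla\sigma(x;\cdot)$. The linear map $h_\pi\mapsto u_\pi$ has norm at most $1/m$. Thus (A.2) gives the stated bound on $D_*$, together with $\|u_\pi-u_{\pi'}\|_{2,\rho_0}\le\mathcal B\|\pi-\pi'\|$.

Draw $X\sim\rho_0$ and put $Y_\pi=X+\alpha^{-1}u_\pi(X)$. The coupling $(X,Y_\pi)$ proves (i), and the coupling $(Y_\pi,Y_{\pi'})$ proves (ii). For (iii), apply (4.2) to $(X,Y_\pi)$ and use (4.3) and $Q(\cdot;\rho_0)=0$. ∎

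### A.3 Proof of Theorem 4.5

**Boundedness and continuity.** Since $\sigma$ and $r$ are bounded, $g_t$ is bounded and Lipschitz in $\theta$, uniformly in $t$. By (W2), $\rho_t$ moves at bounded speed in $W_2$ between restarts. Hence $N$ is finite and $\tilde W_2(\rho_t,\rho_0)\le R$ at all times.

By (4.1), $\|Q_t\|_\infty\le B_1R$, and by (4.3), $\|Q^{\pi_t}\|_\infty\le B_1\bar D$. The Bellman equation gives $\delta_t=e_t-\gamma\tilde P^{\pi_t}e_t$. Using also Lemma 4.4(i), we obtain

$$
\|\delta_t\|_\infty\le2B_1H,\qquad W(t)\le H.\tag{A.3}
$$

At each state, $\|\partial_t\pi_t\|_1=\langle|A_t|,\pi_t\rangle$ is at most the standard deviation of $Q_t$ under $\pi_t$, and hence at most $B_1R$. So $\pi_t$ is $B_1R$-Lipschitz in $t$. By Lemma 4.4(ii), $\nu_{\pi_t}$ is Lipschitz in $\tilde W_2$ with constant $K=\mathcal BB_1R$. The triangle inequality shows that $W$ is Lipschitz between restarts.

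On the same intervals, $\delta_t$ is continuous in the supremum norm, by (4.1) and the continuity of $\pi_t$. The measure $\tilde\Phi^{\pi_t}$ is continuous in total variation, since it is a uniformly convergent series of continuous terms. Thus $g_t(\theta)$ is jointly continuous there.

**Coupling.** Fix a time $t$ between restarts at which $W$ is differentiable. Let $(X,Y)$ be an optimal coupling of $\rho_t$ and $\nu_{\pi_t}$. Let $X_h$ solve $\frac{\mathrm d}{\mathrm dh}X_h=\eta g_{t+h}(X_h)$ with $X_0=X$. By (W2) and the triangle inequality, for small $h\ge0$,

$$
W(t+h)\le\alpha\|X_h-Y\|_{L^2}+Kh,
$$

with equality at $h=0$. We square both sides and compare their right derivatives at $h=0$. Differentiation under the expectation is valid because $g$ is bounded and continuous. This gives

$$
\frac1\eta\frac{\mathrm d}{\mathrm dt}W(t)^2\le2\alpha^2\,\mathbb E\bigl[g_t(X)^\top(X-Y)\bigr]+\frac{2KH}\eta.\tag{A.4}
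$$

By (4.2) and Lemma 4.4(iii),

$$
\alpha\,\mathbb E\bigl[\nabla\sigma(x;X)^\top(X-Y)\bigr]=e_t(x)+\xi(x),\qquad\|\xi\|_\infty\le\frac{B_2\bigl(W(t)^2+\bar D^2\bigr)}{2\alpha}\le\epsilon:=\frac{B_2H^2}\alpha.
$$

Inserting the definition of $g_t$ into (A.4), we get

$$
\frac1\eta\frac{\mathrm d}{\mathrm dt}W(t)^2\le-\int2\delta_t(e_t+\xi)\,\mathrm d\tilde\Phi^{\pi_t}+\frac{2KH}\eta.\tag{A.5}
$$

**Completing the square.** Since $e_t-\delta_t=\gamma\tilde P^{\pi_t}e_t$, Jensen's inequality and $\gamma^2\le\gamma$ give, pointwise,

$$
2\delta_te_t=\delta_t^2+e_t^2-\gamma^2(\tilde P^{\pi_t}e_t)^2\ge\delta_t^2+e_t^2-\gamma\tilde P^{\pi_t}(e_t^2).
$$

Moreover, $\delta_t^2+2\delta_t\xi$ is at least $-\xi^2$ and at least $-2|\delta_t\xi|$. We integrate, apply (2.1) with $f=e_t^2$, and use (A.3) to obtain

$$
\int2\delta_t(e_t+\xi)\,\mathrm d\tilde\Phi^{\pi_t}\ge(1-\gamma)\|e_t\|^2_{2,\tilde\phi^{\pi_t}}-\min\{\epsilon^2,\,4B_1H\epsilon\}.
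$$

Substituting this into (A.5) gives (4.4). ∎

### A.4 Proof of Theorem 4.6

By Lemma 4.4(i), $W\le\bar D$ at time zero and just after each restart. Just before a restart, the triangle inequality gives $W\ge(\lambda-1)\bar D$. Each restart therefore lowers $W^2$ by at least $\lambda(\lambda-2)\bar D^2$. Integrating (4.4) over the intervals between restarts and using $W(T)^2\ge0$, we obtain

$$
(1-\gamma)\int_0^T\|e_t\|^2_{2,\tilde\phi^{\pi_t}}\,\mathrm dt+\frac{N\lambda(\lambda-2)\bar D^2}\eta\le T\Delta+\frac{\bar D^2}\eta.\tag{A.6}
$$

Both terms on the left are nonnegative. Dropping the first gives the bound on $N$ in (4.5). Dropping the second, and applying Theorem 4.1 with the Cauchy–Schwarz inequality in time, gives the bound on the gap in (4.5).

Finally, let $\alpha\ge1$. By definition,

$$
(1-\sqrt\gamma)S_1=B_2H^2(4B_1R+B_r),\qquad(1-\sqrt\gamma)S_2=2\mathcal BB_1RH.
$$

Since $H\le2R$, it follows that

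$$
\Delta\le2(1-\sqrt\gamma)\bigl(\alpha^{-1}S_1+\alpha^{1/2}\eta^{-1}S_2\bigr).
$$

Insert this into (4.5). Then (4.6) follows from $1-\sqrt\gamma\le1-\gamma$ and $2\sqrt{2\kappa}\le4\kappa$, and (4.7) follows from $\lambda\ge1$. ∎

## B Comparison with the Original Statement

This section justifies the remarks that follow Theorem 4.6. Nothing in §A depends on it.

### B.1 The Constants $\bar D$ and $\mathcal B$

In Zhang et al. (2021), $\bar D$ is a constant independent of $\alpha$ with the following property. For every $\alpha>1$ and every $\pi$, some measure $\rho$ satisfies $Q(\cdot;\rho)=Q^\pi$ and $\tilde W_2(\rho,\rho_0)\le\bar D$. We claim that any such constant is at least $D_*$.

Let $f=\sum_ic_i\nabla\sigma(x_i;\cdot)$ be a finite linear combination. Apply (4.2) to an optimal coupling $X\sim\rho_0$, $Y\sim\rho$. With (4.3) and the Cauchy–Schwarz inequality, this gives

$$
\int f^\top u_\pi\,\mathrm d\rho_0=\sum_ic_iQ^\pi(x_i)\le\bar D\,\|f\|_{2,\rho_0}+\frac{B_2\bar D^2}{2\alpha}\sum_i|c_i|.
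$$

Let $\alpha\to\infty$. Since $u_\pi$ lies in the closed span of the fields $\nabla\sigma(x;\cdot)$, we may then let $f\to u_\pi$. We conclude that $\|u_\pi\|_{2,\rho_0}\le\bar D$, as claimed.

The original theorem requires only that $\mathcal B$ depend on $\gamma$ and the constants of the network and the MDP. Ours involves $M_\psi$ where theirs involves a bound on Sobolev norms. It remains to control $\|r\|_\infty$ and $m$ by their constants. Clearly $\|r\|_\infty\le B_r\|\tilde\sigma\|_\infty$. They assume that $\beta^{-1}$ is $\ell_\beta$-Lipschitz on $[-2/3,2/3]$, so $\beta$ varies by at least $4/3$ on $[-2\ell_\beta/3,2\ell_\beta/3]$. Hence

$$
m\ge B_\beta\,\mathbb E_{b\sim\mathcal N(0,1)}|\beta'(b)|\ge\frac{4B_\beta}{3\sqrt{2\pi}}\exp(-2\ell_\beta^2/9).
$$

Thus $\mathcal B$ and $D_*$ are bounded in terms of the permitted constants. Theorem 4.6 remains true if $\mathcal B$ is replaced by any upper bound.

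### B.2 Necessity of the Factor $1-\gamma$

Take a single state $s=0$ of unit reference mass, actions $a\in\{-1,1\}$, and $\beta=\tilde\sigma=\tanh$. Let $B_\beta$ be a sufficiently large constant, and set

$$
\mu=\mathcal N\bigl((0,1,1),I_3\bigr),\qquad\psi=\mathcal N\bigl((0,0,1),I_3\bigr).
$$

Under $\psi$, the variable $w^\top\bar x$ has law $\mathcal N(1,2)$ for both actions, so a suitable constant $\varphi$ gives $P=1$. Under $\mu$, it has law $\mathcal N(a+1,2)$. Hence $r(-1)=0$, and we can choose $B_r$ so that $r(1)=1$.

All chi-squared divergences between these Gaussians are finite. The Sobolev conditions of Zhang et al. (2021) hold too. Indeed, the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ gives $\|\psi-\mu\|_{\dot H^{-1}(\mu)}\le\chi^2(\psi\,\|\,\mu)^{1/2}$, and likewise with $\mu$ and $\psi$ exchanged.

Let $\pi_0$ and $\tilde\phi_0$ be uniform, so that $\zeta=\log2$ and $\kappa=2$. Since $Q^\pi(1)-Q^\pi(-1)=1$ for every $\pi$, equation (3.2) gives

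$$
\log\frac{\pi_t(1)}{\pi_t(-1)}=t+\int_0^t\bigl(e_\tau(1)-e_\tau(-1)\bigr)\,\mathrm d\tau.
$$

Fix $T$, put $\eta=\alpha^2$, and let $\alpha\to\infty$. Each action has mass at least $1/4$ under $\tilde\phi^{\pi_t}$, so by (A.6) the last integral tends to zero uniformly on $[0,T]$. Since $J(\pi^*)-J(\pi_t)=\pi_t(-1)/(1-\gamma)$, we have

$$
\int_0^T\bigl(J(\pi^*)-J(\pi_t)\bigr)\,\mathrm dt\longrightarrow\frac1{1-\gamma}\int_0^T\frac{\mathrm dt}{1+\exp(t)}.
$$

For large $T$, this limit is arbitrarily close to $\zeta/(1-\gamma)$. On the other hand, $T$ times the right side of (4.6) tends to $\zeta$ as $\alpha\to\infty$. The factor $1-\gamma$ in (4.6) therefore cannot be replaced by any larger number.

## C Conclusions and Limitations

We have proved the global optimality theorem for mean-field two-timescale AC by comparing the critic with a displacement of its initialization. This choice reduces the critic analysis to Minkowski's inequality, Taylor's inequality and a completed square. It also removes several assumptions and improves the dependence on $\alpha$.

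The result shares the limitations of the original theorem. It concerns continuous time, infinite width and exact expectations, and it relies on restarts that keep the parameters within distance $O(\alpha^{-1})$ of their initial distribution. The bound on the gap also needs $\zeta$ and $\kappa$ to be finite. As Zorba et al. (2025) observe for $\zeta$, this can be restrictive when the action space is continuous.
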